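# The Normal-Metric Gradient Flow for Constant-Trace Semidefinite Programs Has Doubly Exponential Worst-Case Time from the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi, Mahony and Moore proposed solving semidefinite programs by the gradient flow of the cost in the normal Riemannian metric. This paper determines how slow that flow can be in a favourable setting: the feasible $n\times n$ matrices have constant trace, the flow starts at the identity (the analytic centre), and the initial optimality gap is one. We construct programs, with a number of constraints that grows with $n$, on which halving the gap takes time $\exp\exp(n^{\Omega(1)})$ and a path of length $\exp(n^{\Omega(1)})$. The affine scaling flow needs time at most $2n$ on the same programs. We also prove upper bounds $\exp\exp(n^{O(1)})$ and $\exp(n^{O(1)})$ for all real data in this setting, with no nondegeneracy assumption. Both lower bounds are therefore sharp up to the exponent of $n$.

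**Key Words.** Gradient flows, Semidefinite programming, Normal metric, Lower bounds, Semi-algebraic geometry.

**AMS Classification.** 90C22, 37N40, 14P10.

## 1. Introduction

Many interior-point methods follow a gradient flow for a Riemannian metric on the interior of the feasible set. Flows defined by Hessian metrics are well understood. For a convex cost a Bregman distance is a Lyapunov function and gives explicit bounds (Alvarez et al., 2004). The main example in semidefinite programming is the affine scaling flow (Faybusovich, 1995; Goldfarb and Scheinberg, 1998).

Orsi, Mahony and Moore (1999) used the normal metric instead. It is not a Hessian metric, but it has the same algebraic form on matrices of every rank, so one equation serves both a quadratic program and its semidefinite relaxation. They conjectured that non-optimal equilibria attract no positive definite point. They also doubted that the flow would be practical, but gave no estimate of its speed. We know of no published worst-case bound for it.

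Several kinds of bad behaviour are known for related methods. Affine scaling trajectories started very near the boundary can visit exponentially many vertices (Megiddo and Shub, 1989). Central paths of linear programs with very large coefficients can turn exponentially often (Allamigeon et al., 2018). The discrete affine scaling algorithm can fail on a semidefinite program (Muramatsu, 1998). Gradient descent on a non-convex function can take exponential time to pass saddle points (Du et al., 2017), and the Bures flow can escape arbitrarily slowly from suitable initial conditions (Zhang and Peyré, 2026). In contrast, the affine scaling flow started at the analytic centre always halves a unit gap within time $2n$.

In this paper we show that the normal-metric flow, started at the identity on a program of constant trace, can need doubly exponential time for the same task. It can also oscillate exponentially often on the way, so no change of time scale removes the difficulty. In the example the trajectory moves beside a non-optimal curve on the boundary. At every point of that curve some Lagrange multiplier is negative, but each multiplier is positive on average, and this holds the trajectory against the boundary. The effect resembles the stabilization of an inverted pendulum by vibration (Kapitza, 1951). The curve is built from angle doubling, as in Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013), and repeated squaring, as in Khachiyan's example (Pataki and Touzov, 2024).

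Our second aim is to show that nothing essentially worse can happen in this setting. A stalled trajectory must keep rotating its eigenvectors, and we prove that it cannot do so beyond doubly exponential time. The proof uses curves of least gradient (Kurdyka, 1998; D'Acunto and Kurdyka, 2006) and dominant monomials, as in the theory of amoebas (Purbhoo, 2008). Separating the angular motion, and comparing a trajectory with nearly straight curves, are ideas from work on Thom's gradient conjecture (Kurdyka et al., 2000; Kurdyka and Parusiński, 2006).

Section 2 states the problem and the results. The example is constructed in Section 3 and its flow is analyzed in Section 4. Section 5 shows that stalling forces rotation, and Section 6 proves the upper bound. Section 7 lists some remaining questions.

## 2. Problem Formulation

In this section we recall the flow, fix a normalization and state the main theorems.

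**Problem 2.1.** Given symmetric $A_0,\dots,A_m\in\mathbb R^{n\times n}$, with $A_1,\dots,A_m$ linearly independent, and $c_1,\dots,c_m\in\mathbb R$,

$$\text{minimize }\ \Phi(X):=\operatorname{tr}(A_0X)\quad\text{over}\quad\mathcal M:=\{X=X^T\ge0\mid\operatorname{tr}(A_iX)=c_i,\ i=1,\dots,m\}.$$

Let $\mathcal M_n$ be the positive definite part of $\mathcal M$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $X\in\mathcal M_n$, and $\|\cdot\|$ for the Frobenius norm. In an orthonormal eigenbasis of $X$ the normal metric is

$$g_X(V,V')=\sum_{i,j}\frac{V_{ij}V'_{ij}}{\lambda_i^2+\lambda_j^2}.\tag{2.1}$$

Equivalently, $g_X(V,V')=\operatorname{tr}(SV')$, where $SX^2+X^2S=V$. Lengths of curves and norms $|\cdot|$ of tangent vectors refer to this metric. The flow of Orsi et al. (1999, equation (4.7)) is

$$\dot X=-\operatorname{grad}\Phi=-(SX^2+X^2S),\qquad S=A_0+\sum_id_iA_i,\tag{2.2}$$

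where the $d_i$ are determined by $\operatorname{tr}(A_i\dot X)=0$. Thus

$$g_X(\dot X,V)=-\Phi(V)\quad\text{for every }V\text{ tangent to }\mathcal M_n.\tag{2.3}$$

Any flow can be delayed by shrinking the cost or by starting near an equilibrium. The following normalization excludes both devices.

**Assumption 2.2.**

(i) $I\in\mathcal M$, and $\operatorname{tr}X=n$ for all $X\in\mathcal M$.

(ii) $\Phi(I)=1$ and $\min_{\mathcal M}\Phi=0$.

(iii) $X(0)=I$.

By (i), the identity maximizes $\det X$ on $\mathcal M$, so it is the analytic centre. Let $X^*$ denote a minimizer of $\Phi$.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. For every sufficiently large $k$ and every $n\ge k^C$, there are an instance of Problem 2.1 satisfying Assumption 2.2 and a time $t_1\ge2^{2^k}$ such that*

(i) *$\Phi(X(t))\ge1-1/k$ for $0\le t\le t_1$;*

(ii) *$X(t)$ is block diagonal, and one of its scalar blocks crosses the interval $[0.15,0.25]$ at least $2^k$ times before $t_1$.*

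*The set $\mathcal M$ contains a rank 1 matrix, so the instance also satisfies the standing assumptions of Orsi et al. (1999).*

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\gamma\le1/2$. Under Assumption 2.2, the cost reaches $\gamma$ by time $\exp(\gamma^{-n^C})$, along a path of length at most $\gamma^{-n^C}$.*

Each crossing in Theorem 2.3 has length at least $\log(5/3)/\sqrt2$. The two theorems therefore give the following.

**Corollary 2.5.** *Fix $\gamma\in(0,1)$. Under Assumption 2.2, the worst-case time to reach cost $\gamma$ is $\exp\exp(n^{\Theta(1)})$, and the worst-case length is $\exp(n^{\Theta(1)})$.*

**Remark 2.6.** The affine scaling flow $\dot X=-XSX$ from $I$ satisfies $X^{-1}-I-tA_0\in\operatorname{span}(A_1,\dots,A_m)$. Pairing with $X-X^*$ gives $t\,\Phi(X)=n-\operatorname{tr}(X^{-1}X^*)\le n$.

To see where (2.2) differs, define its *angular speed* $\alpha\ge0$ by

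$$\alpha^2=\sum_{\lambda_i\ne\lambda_j}\frac{\dot X_{ij}^2}{\lambda_i^2+\lambda_j^2}.$$

An analytic curve of symmetric matrices has an analytic orthonormal eigenbasis. Hence, except at isolated times,

$$|\dot X|^2=\frac12\sum_i\Big(\frac{d}{dt}\log\lambda_i\Big)^2+\alpha^2.\tag{2.4}$$

**Lemma 2.7.** *Let Assumption 2.2 hold. For $W\in\mathcal M$ put $V_W=\operatorname{tr}(WX^{-1})+\log\det X$. Then*

$$\dot V_W\le2\big(\Phi(W)-\Phi(X)\big)+n\alpha/\lambda_1,\qquad\dot V_I=2\big(1-\Phi(X)\big).\tag{2.5}$$

*The solution exists in $\mathcal M_n$ for all $t\ge0$, and $\operatorname{tr}X^{-1}\le2n+4t$.*

*Proof.* In an eigenbasis, $\dot X_{ij}=-(\lambda_i^2+\lambda_j^2)S_{ij}$. Therefore

$$\dot V_W=2\operatorname{tr}\big(S(W-X)\big)+\sum_{i,j}W_{ij}S_{ij}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.$$

The first term is $2(\Phi(W)-\Phi(X))$. The sum vanishes if $W=I$. In general it is at most $\|W\|\alpha/\lambda_1\le n\alpha/\lambda_1$, because $(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)\le(\lambda_i^2+\lambda_j^2)^{1/2}/\lambda_1$.

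Since $1/\lambda+\log\lambda\ge1/(2\lambda)$, we have $\operatorname{tr}X^{-1}\le2V_I\le2n+4t$. On bounded time intervals this confines the solution to a compact subset of $\mathcal M_n$. □

## 3. The Geometry of the Example

In this section the program of Theorem 2.3 is built in three steps. We define a long algebraic curve, place it on the boundary of a linear matrix inequality, and add blocks that steer the flow from the identity to the curve.

Let $\nu$ be a large absolute integer, let $k\to\infty$, and put

$$K=2\nu k+1,\quad H=k^4,\quad N=k^\nu,\quad M=N^\nu,\quad P=M^\nu,\quad Q=P^\nu,\quad\Omega=kP.$$

The curve has a parameter $\theta\in[N-1,\theta_1]$, where $\theta_1=3\cdot2^{K-1}$.

The symbol $O(\cdot)$ hides an absolute constant. The symbol $O_N(\cdot)$ hides a factor $N^C$, and $O^*(\cdot)$ hides a factor $\theta^{C/\nu}$, where $C$ is absolute and independent of $\nu$. Only finitely many such $C$ occur, and $\nu$ is chosen much larger than all of them. Thus $O_N(M^{-1/2})$ and $O^*(\theta^{-1/2})$ are $o(1)$, uniformly in $\theta$. The numbers $k$, $K$ and $H$ are $O^*(1)$. In Sections 3 and 4, coordinate vectors carry the maximum norm and Jacobians carry the induced norm.

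### The curve

For $0\le j\le K$ put

$$\zeta_j=e^{\mathrm i\theta/2^j},\qquad\xi_j=\operatorname{Re}\zeta_j,\qquad a_j=\cosh2^{-j},\qquad u_j=\frac{a_j-1}{a_j-\xi_j}.$$

By the double angle formulas, these satisfy the first two lines below. The third line defines further variables.

$$\begin{gathered}|\zeta_0|^2=1,\qquad\zeta_{j+1}^2=\zeta_j\quad(0\le j<K),\\ u_0(a_0-\xi_0)=a_0-1,\qquad u_{j+1}=u_j\,\frac{a_{j+1}+\xi_{j+1}}{a_{j+1}+1}\quad(0\le j<K),\\ \chi_0=\xi_K,\qquad\sigma_j=\chi_j^2,\qquad\chi_{j+1}=\sigma_j(3-2\chi_j)\quad(0\le j<k),\qquad F=u_K\chi_k.\end{gathered}\tag{3.1}$$

Collect the real and imaginary parts of the $\zeta_j$, together with the $u_j$, $\chi_j$, $\sigma_j$ and $F$, in a vector $w\in\mathbb R^d$. Here $d=O(K)$. Then (3.1) is a system $q(w)=0$ of $d-1$ equations of degree at most two. Each has $O(1)$ terms and bounded coefficients. The curve $w(\theta)$ lies in $[-1,1]^d$.

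**Lemma 3.1.**

(i) *The Jacobian of $w\mapsto(\arg\zeta_0,q(w))$ at $w(\theta)$ has an inverse of norm $O^*(1)$. The row of the inverse belonging to $F$ has norm $O(K)$. Also $w'(\theta)=O(K)$.*

(ii) *The function $G=-dF/d\theta$ is positive, and*

$$G=O^*(\theta^{-3}),\qquad G'/G=O^*(\theta^{-1}),\qquad1/G(N)=O(N^3),\qquad G(\theta_1)\le4^{-2^k}.$$

*Proof.* Put $\psi=\theta/2^K\in(0,3/2]$ and $c=\xi_K=\cos\psi$. Then $a_K-c$ is of order $\psi^2$, and $u_K$ is of order $\theta^{-2}$. Let $B=1$ if $\psi\le1/2$, and $B=2^k$ otherwise. In both cases $B\le\theta^{1/\nu}$.

The map $\chi\mapsto\chi^2(3-2\chi)$ preserves $[0,1]$ and $[0.8,1]$. Its derivative is $6\chi(1-\chi)$, and its derivative in logarithmic coordinates is $6(1-\chi)/(3-2\chi)$. Both are at most 2 on $[0,1]$ and at most 1 on $[0.8,1]$. Since $\cos(1/2)>0.8$, any product of at most $k$ such factors along the orbit $(\chi_j)$ is at most $B$.

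(i) The linearized system is block triangular. For a right-hand side of norm one, solving it in order gives

- $|\delta\zeta_0|\le2$ and $|\delta\zeta_{j+1}|\le|\delta\zeta_j|/2+1$;
- $\delta u_0=O(1)$ and $|\delta u_{j+1}|\le|\delta u_j|+O(1)$;
- $\delta\chi_j,\ \delta\sigma_j=O(kB)$;
- $\delta F=O(K+u_KkB)=O(K)$.

The bound on $w'$ follows in the same way, using $|\chi_j'|\le2^{-K}B\le1$.

(ii) We have $G=2^{-K}Fb\sin\psi$, where

$$b=\frac{d\log F}{dc}=\frac1{a_K-c}+\beta,\qquad\beta=\frac1c\prod_{j<k}\frac{6(1-\chi_j)}{3-2\chi_j}.$$

Since $c>0.07$, we have $0\le\beta=O(B)$ and $d\beta/dc=O(kB^2)$. Also $b\ge1/2$. Hence $0<G=O(B\chi_k\theta^{-3})$ and

$$\frac{d\log G}{d\psi}=\cot\psi-\Big(b+\frac1b\frac{db}{dc}\Big)\sin\psi=O(kB^2/\psi).$$

This proves the first two estimates. At $\theta=N$ we have $\chi_k\ge0.8$ and $b\ge1/(a_K-c)$, which gives the third. At $\theta_1$ we have $3\chi_0<1/4$. Since $3\chi_{j+1}\le(3\chi_j)^2$, it follows that $\chi_k\le4^{-2^k}$, which gives the fourth. □

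### The matrix inequality

Put $\epsilon_0=10^{-3}$. Consider the following $O(K)$ linear forms $y$ in $w$:

- the form $\xi_0$;
- the form $\xi_0+\epsilon_0w_a$, for each coordinate $w_a$;
- the form $\xi_0+\epsilon_0(w_a+w_b)$, for each monomial $w_aw_b$ of $q$, allowing $a=b$.

For each form introduce three new variables $z_+,z_-,z_0$ and three blocks

$$\frac1{10}\begin{pmatrix}1&\ell\\ \ell&z\end{pmatrix},\qquad(\ell,z)=(y+1,\,z_+),\quad(y-1,\,z_-),\quad(z_+-z_--3y,\,z_0).\tag{3.2}$$

Let $e_+,e_-,e_0$ be the three values of $z-\ell^2$. The third $\ell$ equals $y+e_+-e_-$, so

$$2z_0-z_+-z_-+2=2e_0+(4y-1)e_+-(4y+1)e_-+2(e_+-e_-)^2.\tag{3.3}$$

If all three blocks are singular, then $z_0=y^2$ and (3.3) vanishes.

Rewrite each quadratic monomial of $q$ by means of

$$2\epsilon_0^2w_aw_b=(\xi_0+\epsilon_0w_a+\epsilon_0w_b)^2-(\xi_0+\epsilon_0w_a)^2-(\xi_0+\epsilon_0w_b)^2+\xi_0^2,$$

and replace each $y^2$ by its variable $z_0$. The equations become affine in $x=(w,z)$ and define an affine space $\mathcal A$.

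Let $Z(x)$ be the block diagonal matrix made of all blocks (3.2) and $H$ copies of each of the four scalars $(2\pm\operatorname{Re}\zeta_0)/10$ and $(2\pm\operatorname{Im}\zeta_0)/10$. Its size is $n_0=O(H)$. Every coordinate of $x$ can be recovered from $Z(x)$, with $|x-x'|=O(\|Z(x)-Z(x')\|)$. Define

$$f(x)=F/H+\sum_y(2z_0-z_+-z_-+2).$$

Index the $2\times2$ blocks by $i$. According to the type of block $i$, let $s_i$ be one of the polynomials

$$s_\pm(y)=(\pm4y-1)\big(1+(y\pm1)^2\big)=7y^2-2\pm(4y^3+6y),\qquad s_0(y)=2+2y^2.$$

These will be the multipliers of the blocks. For every $y$, at least one of $s_+(y)$ and $s_-(y)$ is negative. Along $y=\cos\theta$, however, both have mean $3/2$.

**Lemma 3.2.** *Let $E$ be a symmetric matrix with the block structure of $Z$ and entries bounded by 1. For $|r|+|\mu|\le1/\theta$ there is a smooth map $x(\theta,r,\mu)\in\mathcal A$ with the following properties.*

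(i) *We have $\arg\zeta_0=\theta$ modulo $2\pi$, and block $i$ of $Z(x)+\mu E$ has smaller eigenvalue $r_i/10$. If $r=0$ and $\mu=0$, then $w=w(\theta)$. For $\mu=0$ the map does not depend on $E$.*

(ii) *The variables $(\theta,r,\mu)$ are local coordinates on $\mathcal A\times\mathbb R$. They cover the ball of radius $N^{-2}$ about $(x(N,0,0),0)$. The first and second derivatives of $x$ are $O^*(1)$.*

(iii) *Up to errors $O^*(|r|+|\mu|)$,*

$$\partial_\theta f=-G/H,\qquad|\partial_{r_i}f-s_i(\cos\theta)|\le0.1,\qquad\partial_\mu f=O(K),\qquad\partial_\theta x=O(K).$$

*Proof.* The eigenvalue condition for a block is

$$z=r_i-10\mu E_{22}+\frac{(\ell+10\mu E_{12})^2}{1+10\mu E_{11}-r_i},$$

where the entries of $E$ are those of the same block. It determines first $z_\pm$ and then $z_0$ as functions of $(w,r,\mu)$, with bounded derivatives of each fixed order.

The equations of $\mathcal A$ now read $\hat q(w,r,\mu)=0$, where $\hat q(w,0,0)=q(w)$. Each equation involves $O(1)$ variables. Adjoin the equation $\arg\zeta_0=\theta$, and let $\Lambda=O^*(1)$, $\Lambda\ge1$, bound the inverse Jacobian in Lemma 3.1.

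The contraction mapping proof of the implicit function theorem applies when $|r|+|\mu|\le c\Lambda^{-2}$. It gives a unique solution within distance $c'\Lambda^{-1}$ of $w(\theta)$, where $c,c'>0$ are absolute. The first and second derivatives of the solution are $O(\Lambda^3)$. Since $\Lambda^2=o(\theta)$, this proves (i) and (ii).

By (ii), it suffices to prove (iii) at $r=0$, $\mu=0$. There all the $e_i$ vanish, so $f=F(\theta)/H$. Moreover $\partial e_i/\partial r_j=\delta_{ij}(1+\ell_i^2)$ and $\partial_\mu e_i=O(1)$. By Lemma 3.1(i), the quantities $\partial_{r_i}F$, $\partial_\mu F$ and $\partial_\theta x$ are $O(K)$. Hence (3.3) gives

$$\partial_\mu f=O(K),\qquad\partial_{r_i}f=s_i(y)+O(K/H).$$

Finally $|y-\cos\theta|\le0.002$, so $|s_i(y)-s_i(\cos\theta)|\le0.07$. □

### The program

Put

$$\varepsilon(\theta)=\theta^{-1/2}G(\theta).$$

Let $x_0$ be the point with $\theta=N$, $\mu=0$ and all $r_i=\varepsilon(N)/4$. Set $Z_0=Z(x_0)$. Then $0<Z_0<I$ and $\|Z_0^{-1}\|=O_N(1)$. From now on take

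$$E=I-Z_0,\qquad\bar Z=Z_0+\mu E,\qquad\Xi=Z(x)-Z_0.$$

Entries of matrices of size $n_0$ are now taken in a fixed orthonormal eigenbasis of $Z_0$. In this basis $\bar Z=\operatorname{diag}(\bar\lambda_j(\mu))$.

For $(x,\mu,\omega)\in\mathcal A\times\mathbb R^2$, let $X(x,\mu,\omega)$ have the following diagonal blocks:

(a) the blocks of $Z:=Z(x)+\mu E=\bar Z+\Xi$;

(b) the scalars $\mu$ and $1+\kappa(1-\mu)$, where $\kappa=1+(M+1)\operatorname{tr}E$;

(c) $M$ copies of $b_j=\bar\lambda_j(\mu)+(\omega-\Xi_{jj})/M$, for each $j=1,\dots,n_0$;

(d) $Q$ copies of $1+\omega/\Omega$ and $Q+n_0\Omega$ copies of $1-\omega/\Omega$.

The cost is $\hat\Phi=f(x)+P\mu$. The trace of $X(x,\mu,\omega)$ is constant, $X(x_0,1,0)=I$, and the size is at most $3Q=3k^{\nu^4}$.

The term $P\mu$ drives $\mu$ from 1 to nearly 0. The blocks (c) cancel the force that this motion would exert on $x$. The variable $\omega$ makes the optimality gap large, and the blocks (d) keep $\omega$ almost fixed.

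## 4. Gradient Flow on the Example

In this section we follow the gradient flow of $\hat\Phi$ from $(x_0,1,0)$ and prove Theorem 2.3. Let $\mathcal V$ be the linear space in which $\Xi$ varies, and regard $df$ as a linear form on $\mathcal V$. Its norm is $O_N(1)$.

**Lemma 4.1.** *As long as $0<\mu\le1$ and $\|\Xi\|\le N$, the following hold for all $V\in\mathcal V$:*

$$g_Z(\dot Z,V)-\dot\mu\,g_{\bar Z}(E,V)=-df(V)+O_N(M^{-1})\big(\|\dot\Xi\|+|\dot\mu|\big)\|V\|,\tag{4.1}$$

$$\frac{\dot\mu}{2\mu^2}+g_Z(\dot Z,E)=-P+O_N(M^2)\big(\|\dot\Xi\|+|\dot\mu|\big).\tag{4.2}$$

*Proof.* The metric is a sum over the blocks, and a scalar block $b$ contributes $db^2/(2b^2)$. Apply (2.3) in the direction of $\omega$ and integrate from $t=0$. This gives

$$\sum_j\frac1{b_j}+\frac Q{\Omega+\omega}-\frac{Q+n_0\Omega}{\Omega-\omega}=0.$$

While $|\omega|\le1$ we have $b_j=\bar\lambda_j+O_N(1/M)$, and hence $1/b_j=O_N(1)$. The identity then gives $\omega=O_N(\Omega^2/Q)=o(1)$, so $|\omega|\le1$ persists. Differentiating it gives

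$$|\dot\omega|=O_N(\Omega^2/Q)\big(\|\dot\Xi\|+|\dot\mu|\big)\le\|\dot\Xi\|+|\dot\mu|.$$

In the direction $V$, the blocks (c) contribute $-\frac12\sum_jV_{jj}\dot b_j/b_j^2$ to the left side of (2.3). Here $\dot b_j=E_{jj}\dot\mu+(\dot\omega-\dot\Xi_{jj})/M$. Since $g_{\bar Z}(E,V)=\frac12\sum_jE_{jj}V_{jj}/\bar\lambda_j^2$, this proves (4.1).

In the direction of $\mu$, the blocks (c) and the second block of (b) give the error term in (4.2). □

**Lemma 4.2.** *There is a time $t_0$ with $\mu(t_0)=P^{-3/4}$ such that $0<\mu\le1$ and $\|\Xi\|\le M^{-1/2}$ on $[0,t_0]$.*

*Proof.* Consider the maximal initial time interval on which $P^{-3/4}\le\mu\le1$ and $\|\Xi\|\le M^{-1/2}$. There $g_Z$, its inverse and its first two derivatives in $Z$ are $O_N(1)$. The left side of (4.1) equals

$$g_Z(\dot\Xi,V)+\dot\mu\,\big[g_Z(E,V)-g_{\bar Z}(E,V)\big].$$

Taking $V=\dot\Xi$ gives

$$\|\dot\Xi\|=O_N\big(1+M^{-1/2}|\dot\mu|\big).\tag{4.3}$$

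Then (4.2) gives $|\dot\mu|\ge P/(\mu^{-2}+M^3)$. In particular $P|\dot\mu|\ge P^{1/2}/2$, so $P|\dot\mu|>|df(\dot\Xi)|$ by (4.3). Since the cost decreases, $\dot\mu<0$. The interval therefore has duration at most

$$\frac1P\int_{P^{-3/4}}^1(\mu^{-2}+M^3)\,d\mu\le2P^{-1/4}.$$

It remains to control $\Xi$. Recall that $g_Z(E,V)=\operatorname{tr}(SV)$, where $SZ^2+Z^2S=E$. At $Z=\bar Z$ the solution $S$ is diagonal, with entries $S_j=E_{jj}/(2\bar\lambda_j^2)>0$. Differentiating this equation gives

$$g_Z(E,\Xi)-g_{\bar Z}(E,\Xi)=-\sum_{i,j}\frac{(S_i+S_j)(\bar\lambda_i+\bar\lambda_j)}{\bar\lambda_i^2+\bar\lambda_j^2}\,\Xi_{ij}^2+O_N(\|\Xi\|^3).$$

Take $V=\Xi$ in (4.1). Because $\dot\mu<0$, the quadratic term is nonnegative on the left side and may be dropped. Using (4.3) to replace $g_Z$ by $g_{\bar Z}$, we obtain

$$g_{\bar Z}(\dot\Xi,\Xi)\le O_N(\|\Xi\|)\big(1+|\dot\mu|/M\big).$$

Let $\bar\lambda=\min_j\bar\lambda_j$ and $R=\bar\lambda\,g_{\bar Z}(\Xi,\Xi)^{1/2}$, so that $\|\Xi\|=O_N(R)$. Each ratio $\bar\lambda/\bar\lambda_j$ is nondecreasing in $\mu$. Hence the coefficients $\bar\lambda^2/(\bar\lambda_i^2+\bar\lambda_j^2)$ of $R^2$ are nonincreasing in time. It follows that

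$$\frac d{dt}R^2\le O_N(R)\big(1+|\dot\mu|/M\big).$$

Integration gives $\|\Xi\|=O_N(P^{-1/4}+M^{-1})=o(M^{-1/2})$. The interval can therefore end only when $\mu=P^{-3/4}$. □

**Lemma 4.3.** *After $t_0$ the solution remains in the coordinates of Lemma 3.2, with $r_i\le\varepsilon(\theta)$ and $\mu\le\varepsilon(\theta)$, until $\theta$ reaches $\theta_1$. During this period*

$$\dot\theta=(1+o(1))\frac{G(\theta)}{H^2\varpi(\theta)},\qquad\varpi(\theta):=\frac12\sum_\pm\left[\frac{\sin^2\theta}{(2\pm\cos\theta)^2}+\frac{\cos^2\theta}{(2\pm\sin\theta)^2}\right].\tag{4.4}$$

*Proof.* Consider the region

$$N-1\le\theta\le\theta_1,\qquad0<r_i\le\varepsilon(\theta),\qquad0<\mu\le P^{-2/3}\varepsilon(\theta).\tag{4.5}$$

By Lemmas 3.2 and 4.2, at time $t_0$ we have

$$\theta=N+o(1),\qquad r_i=(1/4+o(1))\varepsilon,\qquad\mu=o(P^{-2/3}\varepsilon).$$

The solution is thus inside (4.5), where Lemma 4.1 applies. The variables $r_i$ and $\mu$ remain positive by Lemma 2.7, applied after normalizing the cost.

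*The velocity.* The larger eigenvalue of each $2\times2$ block is bounded away from zero, and the smaller one is $o(1)$. Hence (2.1) takes the form

$$g_Z=\sum_i\frac{dr_i^2}{2r_i^2}+h,$$

where $h$ extends smoothly to $r=0$. The coefficients of $h$ and their first derivatives are $O^*(1)$. At $r=0$, $\mu=0$, the scalar blocks of $Z$ contribute $H\varpi$ to $h(\partial_\theta,\partial_\theta)$, and the other blocks contribute $O(K^3)$. Since $1/4\le\varpi\le1$, we have $h(\partial_\theta,\partial_\theta)=(1+o(1))H\varpi$ throughout (4.5).

Put $v=|\dot r|+M|\dot\mu|$. By Lemma 3.2, $\|\partial_\theta\Xi\|=O_N(1)$, while $\|\partial_{r_i}\Xi\|$ and $\|\partial_\mu\Xi\|$ are $O^*(1)$. Consequently the term $\dot\mu\,g_{\bar Z}(E,V)$ and the error term in (4.1) are together at most $(o(1)|\dot\theta|+O^*(v))\|V\|$. This remains true after multiplication by any factor $O_N(1)$.

Use (4.1) with $V=\partial_\theta\Xi$, then with $V=\partial_{r_i}\Xi$, and then with $V=\partial_\mu\Xi$. In the last case add (4.2). With Lemma 3.2(iii), this gives

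$$(1+o(1))H\varpi\,\dot\theta=G/H+O^*(\varepsilon+v),\tag{4.6}$$

$$\Big|\frac d{dt}\frac1{2r_i}-s_i(\cos\theta)\Big|\le0.1+O^*(\varepsilon+|\dot\theta|+v),\tag{4.7}$$

$$\frac d{dt}\frac1{2\mu}=P+O(K)+M^3\,O^*(\varepsilon+|\dot\theta|+v).\tag{4.8}$$

Multiply (4.7) by $2r_i^2$ and (4.8) by $2M\mu^2$. By (4.5) and $M\le P^{1/3}$, we get $v=O^*(\varepsilon^2)(1+|\dot\theta|+v)$. Together with (4.6), this yields $v=O^*(\varepsilon^2)$.

Now $O^*(\varepsilon)=o(G/H)$, so (4.6) gives (4.4). Also $O^*(G)=o(1)$, so (4.7) and (4.8) give

$$\frac d{d\theta}\frac1{r_i}\ge\frac{2H^2\varpi}G\Big(s_i(\cos\theta)-\frac12\Big),\qquad\frac d{dt}\frac1\mu\ge P.\tag{4.9}$$

*Invariance of the region.* By Lemma 3.1(ii),

$$\frac d{d\theta}\frac1G=\frac{O^*(\theta^{-1})}G,\qquad\frac d{d\theta}\frac1\varepsilon=\frac{O^*(\theta^{-1/2})}G.$$

By (4.4), the time derivative of $1/\varepsilon$ is $o(1)$. Hence $1/\mu-P^{2/3}/\varepsilon$ increases, and the bound on $\mu$ remains strict.

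The weight $\varpi$ has period $\pi/2$. With this weight, $\cos\theta$ and $\cos^3\theta$ have mean zero, and $\cos^2\theta$ has mean $1/2$. The weighted mean $\bar s_i$ of $s_i(\cos\theta)$ is therefore $3/2$ or $3$. Choose a periodic primitive $\Sigma_i$ of $\varpi\,(s_i(\cos\theta)-\bar s_i)$ with $0\le\Sigma_i=O(1)$, and put

$$J_i=\frac1{r_i}-\frac{2H^2\Sigma_i}G-\frac2\varepsilon.$$

At time $t_0$ we have $J_i=(2+o(1))/\varepsilon>0$. By (4.9),

$$\frac{dJ_i}{d\theta}\ge\frac{2H^2\varpi\,(\bar s_i-1/2)-O^*(\theta^{-1/2})}G>0.$$

Thus $r_i<\varepsilon/2$ throughout. By (4.4), the solution leaves (4.5) in finite time, and it can do so only through $\theta=\theta_1$. □

*Proof of Theorem 2.3.* Among symmetric matrices with the given block structure, the matrices $X(x,\mu,\omega)$ form an affine space. Describe it by linearly independent equations $\operatorname{tr}(A_iX)=c_i$ with block diagonal $A_i$, and leave the entries outside the blocks unconstrained. The trace is constant on the resulting set $\mathcal M$, so the affine cost can be represented by a block diagonal $A_0$. The vector field (2.2) preserves block diagonal matrices. Its solution from $I$ is therefore the one just analyzed.

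At $x=x(N,0,0)$ and $\mu=\omega=0$, every block is positive semidefinite of rank at most one. Stacking factors of these blocks into one vector gives a rank 1 element of $\mathcal M$.

Let $t_1$ be the time at which $\theta=\theta_1$. By (4.4) and Lemma 3.1(ii), crossing $[\theta_1-1,\theta_1]$ alone takes time at least $1/G(\theta_1)\ge4^{2^k}$. One scalar block of $Z$ equals $(2+\cos\theta)/10+o(1)$, and $\theta$ runs through more than $2^k$ periods. This proves (ii).

Both $f(x_0)$ and $f(x(t_1))$ are $o(1)$, so $\hat\Phi$ decreases by at most $P+1$ before $t_1$.

To estimate the initial gap, start from $x_0$ and add $\Omega$ to both $z_+$ and $z_-$ for one form $y$. This changes no $\ell$ and no equation of $\mathcal A$, and it gives $0\le\Xi\le(\Omega/10)I$. With $\mu=0$ and $\omega=\Omega$, the point is feasible and has cost $f(x_0)-2\Omega$. The initial gap $\Delta$ is thus at least $(2k+1)P$.

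Put $\Phi=(\hat\Phi-\min\hat\Phi)/\Delta$. Assumption 2.2 now holds, all times are multiplied by $\Delta\ge1$, and (i) follows from $(P+1)/\Delta\le1/k$. Any larger size $n$ is obtained by appending scalar blocks fixed at 1. □

**Remark 4.4.** In this example $\int_0^{t_1}|\operatorname{grad}\Phi|^2\,dt\le1$. At some time, therefore, the gradient has norm at most $2^{-2^{k-1}}$ while almost the whole gap remains. Orsi et al. (1999, Section 7) suggest monitoring convergence through the norm of the gradient. For the flow without penalty, that test can fail even with a doubly exponentially small tolerance.

## 5. Further Analysis

In this section we return to an arbitrary instance satisfying Assumption 2.2 and show that a stalled trajectory must rotate. The notation of Sections 3 and 4 is no longer in force.

Fix $n\ge2$ and $0<\gamma\le1/2$. Call a number *moderate* if it is at most $\gamma^{-n^C}$ for an absolute constant $C$. The letter $D$ denotes a moderate number, at least 2, which depends only on $n$ and $\gamma$ and may change from line to line. Let $T$ be any time with $\Phi(X(T))\ge\gamma$. Our task is to show that $\log T$ is moderate.

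**Lemma 5.1.** *For $1\le t\le T/2$ and $1\le t'\le t''\le T$,*

$$\Phi(X(t))-\Phi(X(2t))\ge\frac1{Dt},\tag{5.1}$$

$$\int_{t'}^{t''}\alpha\,dt\ge\frac1D\log\frac{t''}{t'}-D.\tag{5.2}$$

*Proof.* Up to time $T$,

$$\gamma\le\Phi(X-X^*)\le|\operatorname{grad}\Phi|\,|X-X^*|\le n\,|\operatorname{grad}\Phi|/\lambda_1.$$

Lemma 2.7 then gives $|\operatorname{grad}\Phi|\ge1/(Dt)$ for $1\le t\le T$. Integrating the square proves (5.1).

By (5.1), $1-\Phi(X(t))\ge1/D$ for $2\le t\le T$. Since $\det X\le1$, equation (2.5) gives $\operatorname{tr}X^{-1}\ge V_I\ge t/D$.

Take $W=\gamma I+(1-\gamma)X^*$. Then

$$\gamma\operatorname{tr}X^{-1}-n\log\operatorname{tr}X^{-1}\le V_W\le n\operatorname{tr}X^{-1}.$$

Hence $t/D\le V_W\le Dt$ once $t$ exceeds a moderate number $t_*$. As $\Phi(W)=\gamma\le\Phi(X)$, equation (2.5) gives $\frac d{dt}\log V_W\le D\alpha$ on $[t_*,T]$. Integration proves (5.2) on that interval. The range $[1,t_*]$ is absorbed in the term $-D$. □

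## 6. The Upper Bound

In this section Theorem 2.4 is proved. If $\log T$ were too large, some piece of the trajectory could be replaced by an almost straight curve. That curve would lower the cost faster than the size of the gradient along it allows.

Call a first-order formula over $\mathbb R$ *short* if it has $O(1)$ quantifier blocks and if its number of variables, its number of polynomials and their degrees are $n^{O(1)}$. Its coefficients may be arbitrary real numbers. We use quantifier elimination in the following form (Basu et al., 2006, Chapter 14):

> A short formula is equivalent to a quantifier-free formula in $2^{n^{O(1)}}$ polynomials of degree $2^{n^{O(1)}}$. These bounds do not depend on the coefficients.

In particular, a subset of $\mathbb R$ defined by a short formula has moderately many components. The ordered eigenvalues of $X$ are described by short formulas, and so is $|\operatorname{grad}\Phi|^2=2\|SX\|^2$. In this section vectors carry the Euclidean norm unless marked otherwise, and exponentials and logarithms of vectors are taken componentwise.

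**Lemma 6.1.** *Let $l\le n+1$. Let $B_z$, for $z\in(0,\infty)^l$, be compact subsets of $\mathcal M_n$ such that the relation $X\in B_z$ is given by a short formula. Then there is a nonzero polynomial $\Pi(z)$ of moderate degree with the following property.*

*Let $z(v)=\exp(q+vu)$, where $v$ ranges over a bounded interval $\mathcal I$. Suppose that $\Pi(z(v))\ne0$ on $\mathcal I$ and that some $B_{z(v)}$ is non-empty. Then there is an analytic curve $Y(v)\in B_{z(v)}$, $v\in\mathcal I$, such that for every $b\in\mathbb R^n$,*

$$\operatorname{length}(Y)\le\frac{|\mathcal I|\,|b|}{\sqrt2}+D\Big(1+\max_i\ \operatorname*{osc}_{v\in\mathcal I}\big(\log\lambda_i(Y(v))-vb_i\big)\Big).\tag{6.1}$$

*Here* osc *denotes the supremum minus the infimum.*

*Proof.* When $B_z\ne\emptyset$, choose the lexicographically least pair $(\lambda,U)$ such that $\lambda$ is ordered, $U$ is orthogonal and $U\operatorname{diag}(\lambda)U^T\in B_z$. The graph of each coordinate $w(z)$ of this pair is defined by a short formula.

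Eliminate the quantifiers from all these formulas. Let $Q(z,w)$ be the product of the distinct irreducible factors of the nonzero polynomials obtained, including the factor $w$. Let $\Pi$ be the product of the leading coefficient and the discriminant of $Q$ with respect to $w$. Then $\Pi\ne0$, and both polynomials have moderate degree.

Along $z(v)$ the real roots of $Q(z(v),\cdot)$ form disjoint analytic branches. Every factor of $Q$ has constant sign on each branch and on each complementary band. The graph of $w(z(v))$ is therefore a union of branches and bands. It is non-empty and has at most one point over each $v$, so it is a single branch. This gives the analytic curve $Y=U\operatorname{diag}(\lambda)U^T$.

For real $c$ and $\beta$, the function $v\mapsto Q(z(v),ce^{\beta v})$ is a real exponential sum with moderately many terms. For fixed $\beta$, it vanishes identically for only finitely many $c$. Otherwise, by Rolle's theorem, it has fewer zeros than terms.

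It follows that each entry of $U$, and each function $\log\lambda_i-vb_i$, takes almost every value at most $D$ times. Its total variation is thus at most $D$ times its oscillation. Finally, (2.1) gives $|Y'|\le|(\log\lambda)'|/\sqrt2+\|U'\|$, and integration proves (6.1). □

**Lemma 6.2.** *The trajectory on $[0,T]$ has length at most $D\log(T+3)$.*

*If $\log T$ exceeds a suitable moderate number, there are also a level $c_-$, a moderate number $D_1$ and an arc of this trajectory with the following properties. Put $\delta=\Phi-c_-$. Then $\delta>0$ on the arc, and when the arc is parametrized by $\tau=-\log\delta$:*

(i) *$\tau$ ranges over a closed interval $J$ with $|J|\ge(\log T)/D$;*

(ii) *the speed $|dX/d\tau|=\delta/|\operatorname{grad}\Phi|$ is at most $D_1$;*

(iii) *over every subinterval of $J$ of length $h$, we have $\int\alpha\,dt\ge h/D_1-D_1\log\log T$.*

*Proof.* By Lemma 2.7 the trajectory lies in the compact set $\mathcal K=\{X\in\mathcal M\mid X\ge I/(2n+4T)\}$. For $\Phi(X(T))\le c\le1$, let $\sigma(c)>0$ be the minimum of $|\operatorname{grad}\Phi|$ on $\mathcal K\cap\{\Phi=c\}$. Let $B_c$ be the set of minimizers.

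Any curve $Y(c)\in B_c$ satisfies $1\le\sigma(c)\,|dY/dc|$. Apply Lemma 6.1 with $b=0$ on each of the moderately many intervals cut out by the zeros of $\Pi$. This gives

$$\int_{\Phi(X(T))}^1\frac{dc}{\sigma(c)}\le\Gamma:=D\log(T+3).\tag{6.2}$$

The length of the trajectory is $\int dc/|\operatorname{grad}\Phi|$, which is at most $\Gamma$.

The semi-algebraic function $\sigma$ is locally constant or locally strictly monotone away from a finite set. That set is defined by a short formula, so its size is moderate. Hence there is an interval $[t_1,t_2]\subset[1,T]$ with

$$\log(t_2/t_1)\ge(\log T)/D\tag{6.3}$$

such that $\sigma$ is monotone on $(c_-,c_+)$, where $c_+=\Phi(X(t_1))$ and $c_-=\Phi(X(t_2))$.

Suppose first that $\sigma$ is nonincreasing there. Then (6.2) gives $\sigma(c)\ge(c_+-c)/\Gamma$, so $e=c_+-\Phi(X)$ satisfies $\dot e\ge e^2/\Gamma^2$. By (5.1), $e(2t_1)\ge1/(Dt_1)$. It follows that $t_2/t_1\le2+D\Gamma^2$. This contradicts (6.3) once $\log T$ exceeds a moderate number.

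So $\sigma$ is nondecreasing, and (6.2) gives $\sigma(c)\ge(c-c_-)/\Gamma$. Then $\dot\delta\le-\delta^2/\Gamma^2$. Together with (5.1), this yields

$$\frac1{Dt}\le\delta\le\frac{2\Gamma^2}t\qquad(2t_1\le t\le t_2/2).$$

On this time interval $|\tau-\log t|\le D\log\log T$. Thus $\tau$ covers an interval of length at least $(\log T)/D$, and (iii) follows from (5.2).

By (6.2), $\int(\delta/\sigma)\,d\tau\le\Gamma$. For a large enough moderate $D_1$, therefore, $\delta/\sigma\le D_1$ on at least half of this $\tau$-interval. The set where this inequality holds has moderately many components. Taking $J$ inside the longest one gives (i) and (ii). □

*Proof of Theorem 2.4.* By the length bound in Lemma 6.2, it suffices to show that $\log T$ is moderate. We may assume that the second part of that lemma applies and that $\log\log T\ge1$. Put

$$p(X)=(\log\lambda_1,\dots,\log\lambda_n,\log\delta)\in\mathbb R^{n+1}.$$

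Along the arc, $p(\tau)$ is $2D_1$-Lipschitz.

*Step 1. An arrangement of hyperplanes.* Let $\eta=1/(16D_1^3)$, and let $R\ge1$ be a number fixed below. For each $s\in\eta\mathbb Z\cap[0,D_1]$, apply Lemma 6.1 to

$$B^s_z=\{X\in\mathcal M_n\mid\delta>0,\ \ |p(X)-\log z|_\infty\le R,\ \ s\,|\operatorname{grad}\Phi|\le\delta\}.$$

Let $\Pi=\sum_\beta a_\beta z^\beta$ be the product of the resulting polynomials. The number $R$ enters the formulas only through their coefficients. So there is a moderate $D_2$, independent of $R$, that bounds both the number of terms of $\Pi$ and all distances $|\beta-\beta'|$ between its exponents.

Let $\mathcal H$ be the family of affine functions

$$\ell(q)=\log|a_\beta/a_{\beta'}|+\langle\beta-\beta',q\rangle,$$

one for each pair of distinct terms of $\Pi$. Call $q$ *free* if $|\ell(q)|>\log D_2$ for all $\ell\in\mathcal H$. At a free point one term of $\Pi(e^q)$ exceeds all the others together, so $\Pi(e^q)\ne0$.

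Each gradient $\nabla\ell$ is a nonzero integer vector. Hence the slab $|\ell|\le\log D_2$ occupies at most the fraction $(\log D_2)/R$ of any coordinate cube of side $2R$. Take $R=D_2^3$. Then every such cube contains a free point.

*Step 2. A subarc near one affine subspace.* For $\rho>0$ put

$$r(\rho)=\min_{\tau\in J}\ \dim\operatorname{span}\{\nabla\ell\mid\ell\in\mathcal H,\ |\ell(p(\tau))|\le\rho\}.$$

This function is nondecreasing, with values in $\{0,\dots,n+1\}$. Let $\kappa$ be a large moderate number, fixed at the end. None of the numbers $D$ below depends on $\kappa$. For some $j\in\{0,\dots,n+1\}$, the number $\rho=\kappa^jR\log\log T$ satisfies $r(\rho)=r(\kappa\rho)$. Put

$$h=\frac{\kappa\rho}{10D_1D_2}.$$

We claim that $|J|<h$. Suppose not. Let $\tau_0$ attain the minimum defining $r(\kappa\rho)$, and let $\mathcal U$ be the orthogonal complement of the corresponding span. Choose an interval $J'\subset J$ of length $h$ that contains $\tau_0$.

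Let $\mathcal B$ be the ball of radius $5D_1h$ about $p(\tau_0)$. It contains $p(J')$. If $\nabla\ell\notin\mathcal U^\perp$, then $|\ell(p(\tau_0))|>\kappa\rho$, and therefore

$$|\ell|>\kappa\rho/2\ge\rho>\log D_2\quad\text{on }\mathcal B.\tag{6.4}$$

Fix $\tau\in J'$. By (6.4), the gradients of the functions with $|\ell(p(\tau))|\le\rho$ lie in $\mathcal U^\perp$. They span it, because $r(\rho)=\dim\mathcal U^\perp$. Select a basis among them. It consists of integer vectors of moderate length, so its Gram determinant is at least 1 and its least singular value is at least $1/D$. The projection of $p(\tau)$ to $\mathcal U^\perp$ thus lies within $D\rho$ of the unique common zero in $\mathcal U^\perp$ of the selected functions.

There are only moderately many possible selections. The projection of $p(J')$ is connected and is covered by moderately many balls of radius $D\rho$, so its diameter is at most $D\rho$.

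Write $(\Delta,-h)\in\mathbb R^n\times\mathbb R$ for the increment of $p$ over $J'$. Let $u=(u',u_{n+1})$ be its orthogonal projection to $\mathcal U$. We have shown that

$$|u-(\Delta,-h)|\le D\rho.\tag{6.5}$$

*Step 3. A comparison curve.* Let $L\le D_1h$ be the length of the trajectory over $J'$. At some $\tau_1\in J'$ the speed is at least $L/h$. Let $s$ be the largest multiple of $\eta$ not exceeding $L/h$. Choose a free point $q$ with $|q-p(\tau_1)|_\infty\le R$. Then $X(\tau_1)\in B^s_{\exp q}$.

For large $\kappa$, the segment $q+vu$, $0\le v\le1$, lies in $\mathcal B$. Along it, the functions with $\nabla\ell\in\mathcal U^\perp$ are constant, and the others satisfy (6.4). The whole segment is therefore free, and Lemma 6.1 supplies a curve $Y(v)\in B^s_{\exp(q+vu)}$.

By the definition of these sets, $|p(Y(v))-q-vu|_\infty\le R$ and

$$s\,\Big|\frac d{dv}\log\delta(Y)\Big|\le\frac{s\,|\operatorname{grad}\Phi(Y)|}{\delta(Y)}\,|Y'|\le|Y'|.$$

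Integrate, and apply (6.1) with $b=u'$. This gives

$$s\,(|u_{n+1}|-2R)\le|u'|/\sqrt2+DR.$$

By (6.5) and the choice of $s$,

$$L-|\Delta|/\sqrt2\le\eta h+D\rho.\tag{6.6}$$

*Step 4. The contradiction.* For large $\kappa$, Lemma 6.2(iii) shows that the integral $a=\int\alpha\,dt$ over $J'$ is at least $h/(2D_1)$. By (2.4) and Minkowski's inequality, $L^2\ge|\Delta|^2/2+a^2$. Hence

$$L-|\Delta|/\sqrt2\ge\frac{a^2}{2L}\ge\frac h{8D_1^3}=2\eta h.$$

Together with (6.6), this gives $\eta h\le D\rho$. That inequality is false for a sufficiently large moderate $\kappa$, which proves the claim.

Lemma 6.2(i) now gives $\log T\le D\kappa^{n+2}R\log\log T$. Therefore $\log T$ is moderate. □

## 7. Conclusion

We have studied the flow of Orsi, Mahony and Moore on programs of constant trace, started at the identity with unit gap. The worst-case time to remove a fixed fraction of the gap is $\exp\exp(n^{\Theta(1)})$, and the worst-case length is $\exp(n^{\Theta(1)})$. Rotation of the eigenvectors produces the long stall in the example, and Lemma 5.1 shows that every long stall requires it.

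The exponents of $n$ in the two bounds are far apart, and we have not tried to optimize them. The example uses a growing number of constraints, so the worst case for fixed $m$ is not determined here. The upper bound uses the exact identity for $V_I$ and is proved only under Assumption 2.2. The flow with a rank penalty is not covered.
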